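# A constant gap to capacity can require exponentially many phases in a Gaussian multi-pair bi-directional relay network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Smida and Devroye proposed four protocols, each with at most $m+2$ phases, for a half-duplex network in which a base station exchanges messages with $m$ terminal nodes with the help of one relay. We study how many phases a good protocol needs in the single-antenna Gaussian network, when terminals may forward for one another. We obtain three results. 1) For $m=4k\ge 28$ we construct networks on which no protocol with at most $2^{m/4-2}$ phases is within a constant gap of capacity, even if it is designed for the given channel. The gains are reciprocal, the powers are widely unequal, and half of the terminals only forward. For $m\le F\le 2^{m/4-2}$, the best protocol with $F$ phases loses a fraction $\Theta(1/F)$ of the other terminals' sum capacity at high SNR. 2) On every network, $m+2$ channel-dependent phases give a constant gap if all traffic flows in one direction. 3) One channel-independent protocol with $O(\epsilon^{-2}\log m)$ phases attains a fraction $1/8-\epsilon$ of the capacity region of every network, up to a gap depending only on $m$. The four original protocols together cannot guarantee a fraction above $2/(m-1)$.

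## I. Introduction

### A. Goal and motivation

In the network of Kim, Smida and Devroye [1], a base station has one message for each of $m$ terminals, and each terminal has one message for the base station. A relay assists them. All nodes are half-duplex, and any node may hear any other. A *phase* specifies which nodes transmit, so there are $2^{m+2}$ possible phases. The authors of [1] select four short lists of phases, bound the rates of each, and find numerically that the best list changes with the channel.

Our goal is to determine how far these protocols can be improved, and whether some other short list would be nearly optimal. There is good reason to expect one. With one source and one destination, a linear number of phases always comes within a constant gap of capacity [3]. We show that this remains true for all the uplinks together, and for all the downlinks together. It fails by an exponential margin when both are present.

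### B. Related work

1. **Number of phases:** Brahma, Özgür and Fragouli [2] conjectured that $n+1$ listen/transmit states suffice for a constant gap in a diamond network with $n$ relays. Cardone, Tuninetti and Knopp [3] proved this for Gaussian networks of any topology with one source and one destination. Their theorem is the closest earlier result. We know of no earlier superlinear lower bound for Gaussian networks when the phases may depend on the channel.

2. **Capacity approximations:** The cut-set bound is achievable within a constant gap for many sources and one destination [4], and for one source and many destinations [5]. Half-duplex operation is treated in [5], [6]. For two bi-directional pairs sharing a relay, constant gaps are known when there are no direct links [7], [8]. Our construction depends on the direct links that [1] allows.

3. **Techniques:** Our converse uses two nested cuts. This argument appears for the interference channel with feedback in [9] and for general networks in [10], [11]. The idea of forcing every pattern of listeners to occur was suggested by the exponential file splitting in coded caching [12]. Channel-independent on-off patterns were proposed by Guo and Zhang [13]. Our analysis of such patterns borrows the method of rescaling a matrix and then counting squared entries from [14], [15].

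### C. Our contributions

1. **An exponential lower bound.** For $m=4k\ge28$ we give a family of networks with reciprocal gains and unequal powers, indexed by an SNR parameter $\rho$. Half of the terminals carry traffic, and their sum capacity is close to $\frac m2\log\rho$. For $m\le F\le2^{m/4-2}$, a restriction to $F$ phases costs $\Theta(m/F)\log\rho$ as $\rho\to\infty$ (Theorem 9). The converse covers all codes and all adaptive switching among the $F$ phases. The matching scheme arranges the flow-by-flow network coding of [1] on a binary tree.

2. **Linear upper bounds.** One-way traffic needs only $m+2$ phases for a constant gap. The cut-set approximation to the bi-directional region needs only $2m+3$ (Theorem 5). Cut-set bounds, such as the outer bounds of [1], therefore cannot reveal the exponential requirement.

3. **A better fixed protocol.** The four protocols of [1] can lose a factor linear in $m$ (Theorem 8). A single protocol with logarithmically many phases loses only a constant factor (Theorem 6).

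The table lists the fraction of every achievable rate tuple that can be guaranteed on all networks, up to an additive gap depending only on $m$.

| Phases | Chosen for the channel and rates? | Guaranteed fraction |
|---|---|---|
| All phases of the four protocols of [1] | Durations only | at most $2/(m-1)$ |
| $O(\epsilon^{-2}\log m)$ | No | at least $1/8-\epsilon$ |
| $2m+4$ | Yes | at least $1/2$ |
| $F$, with $4\mid m$ and $m\le F\le 2^{m/4-2}$ | Yes | at most $1-1/(34F)$ |

### D. Outline

Section II defines the model and the networks used in the lower bound. Section III gives the cut-set tools. Section IV states the achievable rates, Section V proves the outer bounds, and Section VI compares them. Section VII concludes. The achievability proofs are in the Appendices.

## II. Preliminaries

### A. Notations and definitions

The nodes are the base station $0$, the relay $\mathsf r$ and the terminals $\mathcal B=\{1,\dots,m\}$. We write $\mathcal V$ for the set of all $N:=m+2$ nodes. The messages $W_{0,i}$ and $W_{i,0}$, $i\in\mathcal B$, are independent and uniform, with rates $R_{0,i}$ and $R_{i,0}$. A rate tuple $R$ is *one-way* if all its uplink rates or all its downlink rates are zero.

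Node $u$ has power $P_u$ and gain $h_{u,v}$ to node $v$. All gains are known to all nodes. We put $g_{u,v}:=h_{u,v}\sqrt{P_u}$ and normalize each input to have expected average power at most one. If $A$ is the set of nodes in transmit mode during a channel use, then $X_u=0$ for $u\notin A$, and
$$Y_v=\mathbf 1\{v\notin A\}\sum_u g_{u,v}X_u+Z_v .$$
The noises are independent $\mathcal{CN}(0,1)$ variables. A transmitting node thus observes only noise.

Each node chooses its mode and its input as functions of its own messages and past outputs. Achievability is defined as usual by vanishing error probability, and sets of achievable tuples are taken to be closed. Logarithms are in base two unless stated otherwise. The symbol $K_m$ denotes a constant depending only on $m$, which may change between occurrences. The tuple $(R-K_m)^+$ is obtained by subtracting $K_m$ from every rate and replacing negative entries by zero.

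### B. Protocols for multiple terminal-node pairs

A *phase* is a set $A\subseteq\mathcal V$, and a *protocol* $\mathsf P$ is a set of phases. A code operates under $\mathsf P$ if its transmit set always belongs to $\mathsf P$. Phases may recur any number of times and in any order, and each is counted once. The protocols of [1] are:

- FMABC: $\{0\}\cup\mathcal B$ and $\{\mathsf r\}$.
- PMABC: $\{0,i\}$ for $i\in\mathcal B$, and $\{\mathsf r\}$.
- FTDBC: $\{0\}$, $\{i\}$ for $i\in\mathcal B$, and $\{\mathsf r\}$.
- PTDBC: $\{0\}$, $\mathcal B$ and $\{\mathsf r\}$.

When no protocol is named, all phases are permitted. All our achievability results use predetermined schedules in which the phases recur, as they do in the cooperation schemes of [1].

### C. The network $\mathcal N_k(\rho)$

Let $k\ge2$, $m=4k$ and $\rho\ge1$, and define
$$\gamma:=\frac{k}{2(1-2^{-k})},\qquad L:=36k2^k .$$
Note that $k/2\le\gamma\le k$.

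The terminals form $k$ *cells*. Cell $i$ contains two *users* $(i,0)$ and $(i,1)$, a *feeder* $\mathsf f_i$ and a *collector* $\mathsf c_i$. The base station and collectors have power $1$, the users $\rho$, the feeders $\rho^2$, and the relay $\rho^L$. The gains are real, nonnegative and reciprocal. The nonzero ones are as follows.

| Link $u\to v$ | $h_{u,v}^2=h_{v,u}^2$ | SNR $g_{u,v}^2$ | Reverse SNR $g_{v,u}^2$ |
|---|---|---|---|
| $0\to\mathsf f_i$ | $\rho^L$ | $\rho^L$ | $\rho^{L+2}$ |
| $\mathsf f_i\to$ either user of cell $i$ | $\rho^{-1}$ | $\rho$ | $1$ |
| $(i,0)\to(i,1)$ | $1$ | $\rho$ | $\rho$ |
| Either user of cell $i\to\mathsf c_i$ | $1$ | $\rho$ | $1$ |
| $\mathsf c_i\to\mathsf r$ | $\rho^L$ | $\rho^L$ | $\rho^{2L}$ |
| $\mathsf r\to0$ | $1$ | $\rho^L$ | $1$ |
| $\mathsf r\to$ any user | $\rho^{1+\gamma-L}$ | $\rho^{1+\gamma}$ | $\rho^{2+\gamma-L}\le1$ |

We write $R_\Sigma$ for the sum of the uplink and downlink rates of the $2k$ users.

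Downlink data enter a cell through its feeder, and uplink data leave through its collector. To keep both busy, one user must listen while the other transmits. The listener then suffers interference, which the relay can help to resolve. We have chosen $\gamma$ so that the relay has just enough capacity for this task.

## III. Extension of the cut-set bound

A message *enters* a set of nodes if its destination is in the set and its source is not. The following is the nested-cut bound of [9]–[11], in a form that allows adaptive switching.

**Lemma 1.** Let $S\subseteq S'\subseteq\mathcal V$, and let $R^*$ be the total rate of the messages that enter at least one of $S$ and $S'$. Consider codes of length $n\to\infty$ with vanishing error probability, and let $(A,X,Y)$ be the variables at a uniformly chosen channel use. Then
$$R^*\le N+h(Y_S|A)+h(Y_{S'\setminus S}\,|\,Y_S,X_{S'},A)-|S'|\log\pi e+o(1).$$

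*Proof:* Let $W_1$ be the messages entering $S$, $W_2$ the other messages entering $S'$, and $W_3$ the rest. Every message originating in $S$ is in $W_3$. Every message originating in $S'$ is in $W_1$ or $W_3$. Fano's inequality therefore gives
$$\begin{aligned}
n(R^*-o(1))&\le I(W_1;A^n,Y_S^n|W_3)+I(W_2;A^n,Y_{S'}^n|W_1,W_3)\\
&=h(A^n,Y_S^n|W_3)+h(Y^n_{S'\setminus S}|A^n,Y_S^n,W_1,W_3)\\
&\qquad-h(A^n,Y^n_{S'}|W_1,W_2,W_3),
\end{aligned}$$
where counting measure is used for $A^n$.

The first term is at most $\sum_t[N+h(Y_{S,t}|A_t)]$. Since $X_{S',t}$ is a function of $(W_1,W_3,Y_{S'}^{t-1})$, the second is at most $\sum_t h(Y_{S'\setminus S,t}|Y_{S,t},X_{S',t},A_t)$. The subtracted term is at least $n|S'|\log\pi e$ by the chain rule, because discrete entropies are nonnegative and $Z_t$ is independent of the messages, the past, $A_t$ and $X_t$. Divide by $n$ and remove the time index from the conditioning. ∎

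For $\Omega\subseteq\mathcal V$, let $R(\Omega)$ be the total rate of the messages leaving $\Omega$. Put $\phi(G):=\log\det(I+GG^*)$. Let $\phi_A(\Omega)$ be the value of $\phi$ on the matrix of gains $g_{u,v}$ from $\Omega\cap A$ to $\mathcal V\setminus(\Omega\cup A)$. For phase durations $\Delta_A\ge0$ summing to one, define
$$\phi_\Delta(\Omega):=\sum_A\Delta_A\phi_A(\Omega),\qquad
\mathcal R(\Delta):=\{R\ge0:\ R(\Omega)\le\phi_\Delta(\Omega)\text{ for all }\Omega\}.$$

The next lemma collects known approximations [4]–[6]. Appendix B puts them in this form.

**Lemma 2.**

(a) If $R$ is achievable under $\mathsf P$, then $(R-K_m)^+\in\mathcal R(\Delta)$ for some $\Delta$ supported on $\mathsf P$.

(b) If $R\in\mathcal R(\Delta)$ is one-way, then $(R-K_m)^+$ is achievable with durations $\Delta$.

## IV. Achievable rate regions

### A. Tree protocol

**Theorem 3.** For $1\le j\le k$, there is a protocol with $2^j+3$ phases that achieves, on $\mathcal N_k(\rho)$ as $\rho\to\infty$,
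$$R_\Sigma\ge\left(2k\,\frac{1-2^{-j}}{1-2^{-k}}-\frac{6k^2}{L}-o(1)\right)\log\rho .$$

The proof is in Appendix A.

**Remark 4.** The sum of the two uplink words of a cell would resolve the interference at both users. But the users listen at different times, so a direct scheme sends this sum twice. The tree protocol handles $2^j-1$ such sums with only $2^j$ relay words.

For $j=2$, let $M$ be a sum from the first cell, and let $M_0,M_1$ be sums from the second. In the phases with listener patterns $00,01,10,11$, the relay sends
$$M_0,\qquad M-M_0,\qquad M_1,\qquad -M-M_1 .$$
Both users of the first cell recover $M$. User $(2,0)$ receives $M_0$ and $M_1$. User $(2,1)$ receives them mixed with $M$. The base station has learned $M$ in an earlier slot, and it cancels $M$ in advance in that user's downlink signal.

### B. Protocols with linearly many phases

The following extends the theorem of [3] to base-station traffic, again by submodularity. The proof is in Appendix B.

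**Theorem 5.** The following hold on every network.

(a) If a one-way tuple $R$ is achievable, some protocol with at most $m+2$ phases achieves $(R-K_m)^+$.

(b) If $R$ is achievable, some protocol with at most $2m+4$ phases achieves $(R/2-K_m)^+$.

(c) Every $R\in\mathcal R(\Delta)$ lies in $\mathcal R(\Delta')$ for some $\Delta'$ supported on at most $2m+3$ phases.

### C. A channel-independent protocol

Give each node a word of a binary code with relative distance close to $1/2$. Each coordinate defines two phases: in one the nodes with a $1$ transmit, and in the other the nodes with a $0$ transmit.

**Theorem 6.** For $0<\epsilon<1/4$, there are a protocol with at most $2\lceil\ln(m+2)/(4\epsilon^2)\rceil$ phases and a choice of durations, both depending only on $m$ and $\epsilon$, with the following property. On every network and for every achievable $R$, they achieve
$$\left(\left(\tfrac18-\tfrac\epsilon2\right)R-K_m\right)^+ .$$
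If $R$ is one-way, the fraction improves to $\frac14-\epsilon$. The encoders and decoders may depend on the channel.

The proof is in Appendix C.

## V. Outer bounds

### A. Protocols with few phases

**Theorem 7.** On $\mathcal N_k(\rho)$, every achievable tuple satisfies $R_\Sigma\le2k\log\rho+K_m$. Under any protocol with at most $F\le2^{k-2}$ phases,
$$R_\Sigma\le\left(2k-\frac{k}{8F+2k}\right)\log\rho+K_m .$$

*Proof:* Fix a sufficiently long code, and put $\ell:=\log\rho$. Probabilities refer to the transmit set $A$ at a uniformly chosen channel use. Define
$$\sigma:=\sum_{i=1}^kP[\text{the two users of cell $i$ are in the same mode}].$$

We evaluate Lemma 1 by the chain rule, one output at a time. From each output we may subtract any function of the conditioning variables. For the remainder $\xi$ and any positive *scale* $a(A)$,
$$h(\xi|A)\le E\log a(A)^2+\log\big(\pi e\,E|\xi/a(A)|^2\big).\tag{1}$$
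In every use below, $|\xi/a(A)|$ is at most a constant times $\sum_v(|X_v|+|Z_v|)$. The last term of (1) is then at most $K_m$.

*Downlink cut.* Take $S=\emptyset$, and let $S'$ consist of the users, the collectors and the relay. After the known inputs $X_{S'}$ are subtracted, a listening user in cell $i$ has remainder $\sqrt\rho X_{\mathsf f_i}+Z$, of scale $\sqrt\rho$. If both users listen, subtracting the first remainder from the second leaves only noise. All other remainders have scale $1$. Hence the users' total downlink rate is at most
$$\ell\sum_iP[\text{a user of cell $i$ listens}]+K_m .$$

*Uplink cut.* Take $S=\emptyset$, and let $S'$ contain all nodes except the users. The remainder at $\mathsf c_i$ has scale $\sqrt\rho$ if a user of cell $i$ transmits, and scale $1$ otherwise. All other remainders have scale $1$. Hence the users' total uplink rate is at most
$$\ell\sum_iP[\text{a user of cell $i$ transmits}]+K_m .$$
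Adding the two bounds gives
$$R_\Sigma\le(2k-\sigma)\ell+K_m,\tag{2}$$
which proves the first claim.

*Nested cuts.* For $y\in\{0,1\}^k$, let $S_y:=\{(i,y_i):1\le i\le k\}$ and $\pi_y:=P[S_y\subseteq A]$. Let $\bar y$ be the complement of $y$. Apply Lemma 1 with $S=S_y$ and $S'=\mathcal V\setminus S_{\bar y}$. The messages counted are the downlinks of $S_y$ and the uplinks of $S_{\bar y}$.

In $h(Y_S|A)$, the first listener in $S$ has scale $\rho^{(1+\gamma)/2}$. Subtracting its output from that of any later listener removes the relay's signal and leaves scale $\sqrt\rho$. Transmitting users have scale $1$. Thus
$$h(Y_S|A)\le\Big(\sum_iP[(i,y_i)\text{ listens}]+\gamma(1-\pi_y)\Big)\ell+K_m .$$

In the second entropy of Lemma 1, only the inputs of $S_{\bar y}$ are unknown. The base station, relay and feeders have remainders of scale $1$, as does a transmitting collector. A listening collector $\mathsf c_i$ has remainder $\sqrt\rho X_{(i,\bar y_i)}+Z$. If $(i,\bar y_i)$ listens, this is noise. If $(i,y_i)$ listens, the conditioning variables supply $\sqrt\rho X_{(i,\bar y_i)}+Z'$, and subtracting it leaves noise. So scale $\sqrt\rho$ is needed only when both users transmit. We obtain
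$$\begin{aligned}
\sum_{s\in S_y}R_{0,s}+\sum_{s\in S_{\bar y}}R_{s,0}\le\Big(&\sum_i\big(P[(i,y_i)\text{ listens}]+P[\text{both users of cell $i$ transmit}]\big)\\
&+\gamma(1-\pi_y)\Big)\ell+K_m .
\end{aligned}$$

Add this inequality to the one for $\bar y$. A cell contributes $1$ when its users are in different modes and $2$ when they are in the same mode. Using $2\gamma=k+\gamma2^{1-k}$ and $\pi_{\bar y}\ge0$, we get
$$R_\Sigma\le\big(2k+\sigma-\gamma(\pi_y-2^{1-k})\big)\ell+K_m\qquad\text{for every }y.\tag{3}$$

*Counting phases.* With probability at least $1-\sigma$, every cell has exactly one transmitting user. At most $F$ patterns of transmitting users occur, so $\pi_y\ge(1-\sigma)/F$ for some $y$. Insert this in (3), add $1+\gamma/F$ times (2), and divide by $2+\gamma/F$. The terms in $\sigma$ cancel, leaving
$$R_\Sigma\le\left(2k-\frac{\gamma\,(1-2^{1-k}F)}{2F+\gamma}\right)\ell+K_m .$$
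The second claim follows from $F\le2^{k-2}$ and $\gamma\ge k/2$. ∎

### B. FMABC, PMABC, FTDBC and PTDBC protocols

**Theorem 8.** Let $m\ge2$. Consider the path $0,\mathsf r,1,2,\dots,m$, with SNR $\rho$ in both directions between neighbors and no other links. The rate $R_{m,0}=(\frac12\log(1+\rho)-K_m)^+$ is achievable. Under the union of the four protocols of [1],
$$R_{m,0}\le\frac{\log(1+\rho)}{m-1}+K_m .$$

*Proof:* Let the nodes in even and in odd positions transmit alternately. Every cut separating $m$ from $0$ is crossed by a link that is active half of the time. Lemma 2(b) gives the first claim.

In every phase of the four protocols, the number of transmitting terminals is $0$, $1$ or $m$. For $1\le i<m$, the only link leaving $\{i+1,\dots,m\}$ goes from $i+1$ to $i$. It is active only when $i+1$ is the sole transmitting terminal. These $m-1$ sets of phases are disjoint, so one of them has total duration at most $1/(m-1)$. Lemma 2(a) gives the second claim. ∎

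## VI. Sum rate comparison

Let $C(\rho)$ be the largest achievable $R_\Sigma$ on $\mathcal N_k(\rho)$. Let $C_F(\rho)$ be the largest value achievable under a protocol with at most $F$ phases, which may depend on $\rho$.

**Theorem 9.** Let $m=4k\ge28$ and $m\le F\le2^{m/4-2}$. As $\rho\to\infty$,
$$\left(\frac{m}{68F}-o(1)\right)\log\rho\ \le\ C(\rho)-C_F(\rho)\ \le\ \left(\frac{3m}{F}+o(1)\right)\log\rho .$$
In particular, a gap depending only on $m$ requires more than $2^{m/4-2}$ phases on this family.

*Proof:* Since $16F+4k\le6\cdot2^k$, we have
$$\frac{6k^2}{L}=\frac{k}{6\cdot2^k}\le\frac{k}{16F+4k}.$$
Theorem 3 with $j=k$ and Theorem 7 give
$$\liminf_{\rho\to\infty}\frac{C-C_F}{\log\rho}\ge\frac{k}{8F+2k}-\frac{k}{16F+4k}=\frac{k}{16F+4k}\ge\frac{m}{68F}.$$

For the upper bound, take $j=\lfloor\log(F-3)\rfloor$. Then $2^j+3\le F$ and $2^j\ge F/4$. The same two theorems give
$$\limsup_{\rho\to\infty}\frac{C-C_F}{\log\rho}\le2k\,2^{-j}+\frac{k}{16F}\le\frac{3m}{F}.\qquad∎$$

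Since $C(\rho)\le\frac m2\log\rho+K_m$, the limiting relative loss is at least $1/(34F)$. For example, take $m=100$. Then $102$ phases give a constant gap for one-way traffic on every network, and $203$ phases reach any point of the cut-set approximation. On $\mathcal N_{25}(\rho)$, a constant gap for bi-directional traffic needs more than eight million phases.

## VII. Conclusion

The worst-case guarantee of the four protocols of [1] can be improved by a factor linear in $m$, using one fixed protocol with $O(\log m)$ phases. However, no method that uses a subexponential number of phases comes within a constant gap of capacity on all networks, whatever its coding scheme. The obstruction needs both directions of traffic, and cut-set bounds do not detect it.

Our example has SNR exponents that grow exponentially with $m$, and its relative loss decreases as $1/F$. We have not determined whether polynomially many phases always suffice for each fixed fraction of capacity between $1/2$ and $1$.

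## Appendix A: Proof of Theorem 3

*Phases:* Hollmann and Tolhuizen [16] proved that for all $1\le j\le k$ there are vectors $v_1,\dots,v_k\in\mathbb F_2^j$ of which any $j$ cyclically consecutive ones form a basis. For $j=k$, the only case needed for the exponential lower bound, the standard basis will do.

For each $b\in\mathbb F_2^j$ there is an *access phase*. In it, user $(i,a_i)$ listens, where $a_i=\langle v_i,b\rangle$. The other user of each cell, the feeders and the relay transmit. The collectors and the base station listen. Each user listens in exactly $2^{j-1}$ access phases.

There are also three *transfer phases*, with transmit sets $\{\mathsf c_1,\dots,\mathsf c_k\}$, $\{\mathsf r\}$ and $\{0\}$. A *slot* consists of $L$ uses of each access phase, followed by $k2^j$ uses of each transfer phase in this order. Its length is $2^j(L+3k)$.

*Code generation:* Fix $0<\delta<1$, and put
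$$n_1=2^j-1,\qquad n_2=k2^{j-1},\qquad\theta=\frac{1-2^{-j}}{1-2^{-k}},$$
$$q=\big\lfloor\rho^{\theta(1-\delta)/(2n_1)}\big\rfloor,\qquad Q=2q,\qquad\kappa=\rho^{\delta/4}.$$
Then $\theta\le1$ and $\theta n_2/n_1=\gamma$.

A *word* is an element of the group $\mathbb Z_q^2$. We identify it with a complex integer whose real and imaginary parts lie in $\{0,\dots,q-1\}$. A string of words $(w_0,w_1,\dots)$ is represented by $\sum_tw_tQ^t$. Strings are sent as follows.

- In an access use, each transmitting user and each feeder sends $n_1$ words, scaled to arrive at the listening user multiplied by $\kappa$.
- In an access use, the relay sends $n_2$ words, scaled to arrive at the users multiplied by $\kappa Q^{n_1}$.
- In a transfer use, one node sends $Ln_1$ words over a link of SNR $\rho^L$, scaled to arrive multiplied by $\kappa$. The collectors take turns, each having $2^j$ uses and sending zero otherwise.

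The three received powers are at most constant multiples of
$$\rho^{\delta/2+\theta(1-\delta)},\qquad\rho^{\delta/2+(\theta+\gamma)(1-\delta)},\qquad\rho^{\delta/2+L\theta(1-\delta)},$$
with constants independent of $\rho$. These are $o(\rho)$, $o(\rho^{1+\gamma})$ and $o(\rho^L)$. All power constraints therefore hold for large $\rho$, whatever words are sent.

Suppose for now that every noise sample has modulus at most $\kappa/4$. A listening user divides by $\kappa$ and rounds. There are no carries in base $Q$. The user thus obtains the relay's words, and the wordwise sum in $\mathbb Z_q^2$ of the strings of its feeder and its partner.

At a collector, the relay's integer arrives multiplied by $\kappa Q^{n_1}\rho^{(2L-1-\gamma)/2}$, while the rest of the signal is $O(\kappa Q^{n_1})$. For large $\rho$, the collector finds this integer by rounding and subtracts it. A second rounding gives the user's words. The transfers are also decoded by rounding.

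*Encoding:* Data are grouped into *batches*. A batch uses a window of $j$ cyclically consecutive cells, which we relabel $1,\dots,j$. By the choice of the $v_i$, the access phases correspond bijectively to the listener patterns $a\in\{0,1\}^j$ of this window.

For $1\le i\le j$, $p\in\{0,1\}^{i-1}$ and $\beta\in\{0,1\}$, user $(i,\beta)$ has an uplink word $U_{p\beta}$ and wants a downlink word $D_{p\beta}$. Label the binary tree of depth $j$ by
$$T_\emptyset=0,\qquad T_{p0}=U_{p0}+U_{p1},\qquad T_{p1}=T_p-T_{p0}.\tag{4}$$
Every label is the sum of the leaf labels below it. The label $T_p$ depends only on uplink words of cells $1,\dots,|p|$. The base station forms
$$V_{p0}=D_{p0},\qquad V_{p1}=D_{p1}-T_p .\tag{5}$$

A batch opened in slot $\tau$ is processed as follows.

1. In slot $\tau+i$, for $1\le i\le j$, the users of cell $i$ send their uplink words. For each $p\in\{0,1\}^{i-1}$, the feeder sends $V_{p0}$ in the same position as $U_{p1}$, and $V_{p1}$ in the same position as $U_{p0}$. Users $(i,0)$ and $(i,1)$ obtain, respectively,
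$$E_{p0}=V_{p0}+U_{p1},\qquad E_{p1}=V_{p1}+U_{p0}.$$
2. In slot $\tau+j+1$, the relay sends the leaf label $T_a$ in the access phase with pattern $a$, for every $a$.

At the end of each slot, the new uplink words pass from the collectors to the relay and then to the base station. The base station then sends the feeders their words for the next slot. So it knows $T_p$ when it needs (5), and the relay knows all the leaf labels before step 2.

*Decoding:* The base station receives every uplink word from the relay. User $(i,\beta)$ hears every $T_a$ with $a_i=\beta$. These include all leaves below $p\beta$ for each $p\in\{0,1\}^{i-1}$, so the user can compute $T_{p\beta}$. By (4) and (5),
$$D_{p0}=E_{p0}-T_{p0}+U_{p0},\qquad D_{p1}=E_{p1}+T_{p1}+U_{p1}.$$
Each right-hand side is known to the user concerned.

*Rate:* In each slot, open $L2^{j-1}$ batches on each of the $k$ windows. A cell occupies each position $1,\dots,j$ in exactly one window. In steady state, each user therefore sends $L2^{j-1}(2^j-1)$ words per slot. This is $n_1$ words for each of its $L2^{j-1}$ transmissions. The relay sends $kL2^{j-1}$ words per access phase, which is $n_2$ per use. Each transfer phase carries $k2^jLn_1$ words, which is $Ln_1$ per use. All loads thus fit exactly.

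A slot delivers $2k2^jLn_1$ words of $2\log q$ bits each. The sum rate is
$$\frac{2kL}{L+3k}\,2n_1\log q=\left(\frac{2k\theta(1-\delta)L}{L+3k}-o(1)\right)\log\rho .\tag{6}$$

*Error analysis:* A *run* opens batches for $J$ slots and completes them in $j+1$ further slots, with unused positions set to zero. Its length does not depend on $\rho$. Hence the probability $\varepsilon_\rho$ that some noise sample in a run exceeds $\kappa/4$ tends to zero as $\rho\to\infty$. These events are independent across runs, and a run without such a sample has no errors.

Protect each message across runs by an outer code that corrects any fraction $2\varepsilon_\rho$ of erroneous runs. By the Gilbert–Varshamov bound, such codes exist with relative rate tending to one as $\rho\to\infty$. For fixed $\rho$, the error probability vanishes as the number of runs grows.

We therefore achieve (6) multiplied by $(1-o(1))J/(J+j+1)$. Since $J$ and $\delta$ are arbitrary and $2k\theta L/(L+3k)\ge2k\theta-6k^2/L$, the theorem follows. ∎

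## Appendix B: Proofs of Lemma 2 and Theorem 5

We use the following observation. If $R(\Omega)\le\phi_\Delta(\Omega)+K$ for all $\Omega$, then $(R-K)^+\in\mathcal R(\Delta)$. Indeed, on each cut, either all the reduced rates vanish or their sum has fallen by at least $K$.

*Proof of Lemma 2:* (a) Apply Lemma 1 with $S=\emptyset$ and $S'=\mathcal V\setminus\Omega$. Given $A$, the second-moment matrix of the inputs is at most $t_AI$, where $t_A$ is its trace and $Et_A\le N$. The Gaussian maximum-entropy bound and Jensen's inequality give
$$R(\Omega)\le E\phi_A(\Omega)+N\log(1+N)+N+o(1).$$
Let $\Delta$ be a limit point of the distributions of $A$, and use the observation.

(b) For the downlink, this is the theorem of Kannan, Raja and Viswanath [5, Theorem 1 and Section 5.1]. It states that, for any fixed half-duplex schedule, the cut-set region for private messages from one source is achievable within a gap depending only on the number of nodes.

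For the uplink, use noisy network coding [4, Theorem 1]. Take the phase as the time-sharing variable, with unit-variance Gaussian inputs and quantization noises. The mutual information across a cut $\Omega$ is at least $\phi_\Delta(\Omega)-|\mathcal V\setminus\Omega|$, and the compression penalty is at most $|\Omega|$. An uplink tuple is therefore achievable if
$$R(\Omega)<\phi_\Delta(\Omega)-N\quad\text{for all nonempty }\Omega\not\ni0.\tag{7}$$

To handle weak cuts, choose $\Omega_0\not\ni0$ minimizing $\phi_\Delta(\Omega_0)-(N+1)|\Omega_0|$, and switch off its nodes. Comparison with the empty set gives $R(\Omega_0)\le\phi_\Delta(\Omega_0)\le N(N+1)$. By subadditivity of $\phi$ over groups of transmitters, a nonempty cut $\Omega\not\ni0$ of the remaining network has value at least
$$\phi_\Delta(\Omega\cup\Omega_0)-\phi_\Delta(\Omega_0)\ge\max\{N+1,\ R(\Omega)-N(N+1)\}.$$
So $(R-(N+1)^2)^+$ vanishes on $\Omega_0$ and satisfies (7) in the remaining network. ∎

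*Proof of Theorem 5:* Fix $R\in\mathcal R(\Delta)$. Let $\Delta'$ be a vertex of the polytope of durations whose region contains $R$. The cut constraints form two families, each indexed by the sets $\Omega\subseteq\mathcal V\setminus\{0\}$. The uplink family uses the cut $\Omega$, and the downlink family uses $\mathcal V\setminus\Omega$. In each family, the rate is a modular function of $\Omega$. The cut value of each phase is submodular [17, Theorem 1].

Fix one family, and let $z(\Omega)$ be the vector of cut values of the phases in the support of $\Delta'$. Suppose that the constraints for $\Omega$ and $\Omega'$ are tight. Submodularity and feasibility force those for their union and intersection to be tight. They also force equality in the submodular inequality of every phase in the support:
$$z(\Omega\cup\Omega')=z(\Omega)+z(\Omega')-z(\Omega\cap\Omega').$$

For each node $v$ lying in a tight set, let $\Omega_v$ be the smallest tight set containing it. Every other nonempty tight set is a union of two strictly smaller tight sets. Since $z(\emptyset)=0$, induction shows that the at most $m+1$ vectors $z(\Omega_v)$ span the vectors of all tight sets in the family.

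At a vertex, the positive durations are determined by the tight cut constraints and the normalization. Their number is therefore at most $2(m+1)+1$, which proves (c). For one-way $R$, one family is vacuous and can be omitted, giving $m+2$. Together with Lemma 2, this proves (a). For (b), apply (a) separately to the uplink and downlink parts of $R$, and give each half of the time. ∎

## Appendix C: Proof of Theorem 6

**Lemma 10.** Let $G$ be a complex matrix whose columns and rows are indexed by disjoint sets $\mathcal I$ and $\mathcal O$. Let $A$ be a random subset of $\mathcal I\cup\mathcal O$ with the same distribution as its complement. Suppose that $P[u\in A,\ v\notin A]\ge p$ for all $u\ne v$. Let $G_A$ be the submatrix with columns $\mathcal I\cap A$ and rows $\mathcal O\setminus A$. Then
$$E\,\phi(G_A)\ge p\,\phi(G)-\tfrac12\log(4e)\min\{|\mathcal I|,|\mathcal O|\}.$$

*Proof:* We use natural logarithms. For real $\tau$ and a vector $x\ge0$ indexed by $\mathcal I\cup\mathcal O$, let $M$ have entries $e^{(\tau-x_u-x_v)/2}G_{uv}$. Define
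$$\psi(\tau):=\min_{x\ge0}\Big\{\phi(M)+\tfrac12\sum_vx_v\Big\}.$$
The minimum is attained because $\phi\ge0$. By the Cauchy–Binet formula,
$$e^{\phi(M)}=\sum_{\substack{U\subseteq\mathcal O,\ V\subseteq\mathcal I\\|U|=|V|}}|\det G_{U,V}|^2\exp\Big(\tau|U|-\sum_{v\in U\cup V}x_v\Big).$$
Hence $\phi(M)$ is jointly convex in $(\tau,x)$, and $\psi$ is convex. Taking $x=0$ shows that $\psi(\tau)\to0$ as $\tau\to-\infty$. At $\tau=0$, the formula gives $\phi(M)+\sum_vx_v\ge\phi(G)$. Since $\phi(M)\ge0$, it follows that $\psi(0)\ge\phi(G)/2$.

Fix a point $\tau$ where $\psi$ is differentiable, and a minimizer $x$. Put $w_v:=-\partial\phi(M)/\partial x_v$. These numbers are the diagonal entries of $MM^*(I+MM^*)^{-1}$ on $\mathcal O$, and of $M^*M(I+M^*M)^{-1}$ on $\mathcal I$. Minimality gives $0\le w_v\le1/2$ and
$$\psi'(\tau)=\partial_\tau\phi(M)=\tfrac12\sum_vw_v .$$

Let $\Pi$ be the orthogonal projection onto the graph $\{(z,Mz)\}\subseteq\mathbb C^{\mathcal I}\oplus\mathbb C^{\mathcal O}$. Its diagonal entries are $1-w_v$ on $\mathcal I$ and $w_v$ on $\mathcal O$. From $\Pi^2=\Pi$ we get
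$$\sum_{u\ne v}|\Pi_{uv}|^2=\sum_vw_v(1-w_v)\ge\psi'(\tau).$$
Let $\Lambda$ be the diagonal matrix with entries $s_v=1$ on $A$ and $s_v=-1$ elsewhere. Put $B:=(I-\Pi)\Lambda\Pi$. Its Frobenius norm satisfies
$$E\|B\|_{\rm F}^2=\sum_{u\ne v}E[1-s_us_v]\,|\Pi_{uv}|^2\ge4p\,\psi'(\tau).\tag{8}$$

We now bound the singular values of $B$. They are at most one. Moreover,
$$\Lambda(z,Mz)=(\Lambda_{\mathcal I}z,\,M\Lambda_{\mathcal I}z)+\big(0,\,(\Lambda_{\mathcal O}M-M\Lambda_{\mathcal I})z\big),$$
and $I-\Pi$ annihilates the first term. The matrix $\Lambda_{\mathcal O}M-M\Lambda_{\mathcal I}$ has entries $(s_u-s_v)M_{uv}$. Since $x\ge0$, it is obtained from $2e^{\tau/2}(G_A\oplus G_{A^c})$ by multiplying on both sides by contractions. The same is then true of $B$.

Let $\lambda_i$ be the nonzero singular values of $G_A\oplus G_{A^c}$. There are at most $\min\{|\mathcal I|,|\mathcal O|\}$ of them, and they do not depend on $\tau$. By (8), for almost every $\tau$,
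$$4p\,\psi'(\tau)\le E\sum_i\min\{1,4e^\tau\lambda_i^2\}.$$
For every $\lambda$,
$$\int_{-\infty}^0\min\{1,4e^\tau\lambda^2\}\,d\tau\le\ln(4e)+\ln(1+\lambda^2).$$
Integrating over $\tau\le0$, and using that $A$ and $A^c$ have the same distribution, we obtain
$$2p\,\phi(G)\le4p\,\psi(0)\le2E\phi(G_A)+\ln(4e)\min\{|\mathcal I|,|\mathcal O|\}.\qquad∎$$

*Proof of Theorem 6:* Give the nodes independent uniform binary words of length $n_0=\lceil\ln N/(4\epsilon^2)\rceil$. By Hoeffding's inequality, two words are at distance less than $(\frac12-2\epsilon)n_0$ with probability at most $e^{-8\epsilon^2n_0}\le N^{-2}$. So there is a choice of words with no such pair.

Give each of the $2n_0$ phases of Section IV-C the duration $1/(2n_0)$, merging any repetitions. The resulting distribution $\Delta$ satisfies the hypothesis of Lemma 10 with $p=\frac14-\epsilon$.

Let $R$ be achievable, and let $G$ be the full gain matrix from $\Omega$ to its complement. Deleting rows and columns cannot increase $\phi$, so Lemma 2(a) gives $R(\Omega)\le\phi(G)+K_m$. Lemma 10 then gives $pR(\Omega)\le\phi_\Delta(\Omega)+K_m$ for every $\Omega$. By the observation in Appendix B, $(pR-K_m)^+\in\mathcal R(\Delta)$. Lemma 2(b) achieves the uplink part and the downlink part separately, each within a constant gap. Sharing the time equally between them completes the proof. ∎
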